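# An explicit error bound for quadratic interpolation that is sharp to within a factor of order (log n)^{3/2}

Claude

*Autonomous unpublished manuscript*

**Abstract:** Powell bounded the error of a quadratic interpolation model in terms of its Lagrange functions, for functions with bounded third derivatives on $\mathbb R^n$. His bound can exceed the worst case error over this class by an arbitrarily large factor. We give an explicit bound, under the same hypotheses, that exceeds the worst case error by a factor of at most $C(\log n)^{3/2}$. Here $n\ge2$, the constant $C$ is absolute, and the interpolation points are in any positions that define the model uniquely. The bound is the nuclear norm of an affine function of the values of the Lagrange functions, and no optimization problem has to be solved. We prove that the order $(\log n)^{3/2}$ is optimal among all bounds of this form whose coefficient matrices depend continuously on the points. Our coefficients contain Gaussian averages. They can be replaced by polynomially many samples, which preserves the bound and its accuracy in expectation, or omitted, which gives an elementary formula with the factor $C(\log n)^3$.

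## 1. Introduction

Let $F:\mathbb R^n\to\mathbb R$ have continuous third derivatives, and let $M<\infty$ be the supremum of $|\partial_v^3F(z)|$ over all points $z$ and unit vectors $v$. Let $m=\frac12(n+1)(n+2)$. We suppose that the points $x_1,\dots,x_m$ are *poised*, which means that the conditions $Q(x_j)=F(x_j)$ determine a unique quadratic polynomial $Q$. Their Lagrange functions are called $\ell_1,\dots,\ell_m$. Theorem 2 of Powell (2000) is the inequality

$$|Q(x)-F(x)|\le \tfrac16M\sum_{j=1}^m|\ell_j(x)|\,\|x-x_j\|^3 , \tag{1.1}$$

the norm being Euclidean. It serves to decide when the model of a trust region method needs attention, and to estimate $M$ from function values.

We fix a point $x$ that is not an interpolation point, and we put $x_0=x$, $\mu_0=-1$ and $\mu_j=\ell_j(x)$ for $j\ge1$. Then the error is $\mu(F)=\sum_{j=0}^m\mu_jF(x_j)$. Any vector $\mu$ such that $\mu(p)=0$ for every quadratic $p$ will be called *admissible*. For such a vector we define

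$$\zeta(\mu)=\sup\{\,|\mu(F)| : F\in C^3(\mathbb R^n),\ M\le1\,\}. \tag{1.2}$$

Thus $M\zeta(\mu)$ is the best possible right hand side for (1.1), which we write as $|\mu(F)|\le MP(\mu)$.

The ratio $P/\zeta$ is unbounded for every $n$. Indeed, let $x=0$, and let three of the interpolation points be $\varepsilon e_1$, $e_1$ and $(1+\varepsilon)e_1$, where $0<\varepsilon<1$. The nonzero values $\ell_j(x)$ are $\frac{1+\varepsilon}{1-\varepsilon}$, $-\frac{1+\varepsilon}{1-\varepsilon}$ and $1$, so $P\ge\frac13$. The remainder formula in one variable, however, gives $\zeta=\frac16\varepsilon(1+\varepsilon)$. Moving the centre of the Taylor expansion behind (1.1) to another point $u$ does not help, because $\frac16\sum_{j=0}^m|\mu_j|\|x_j-u\|^3\ge\frac1{24}$ for every $u$. What is lost is cancellation within groups of nearby points.

We recover this cancellation at all scales simultaneously. Section 2 defines an explicit quantity $B(\mu)$, and Section 3 completes the proof that

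$$\zeta(\mu)\le B(\mu)\le C(\log n)^{3/2}\,\zeta(\mu),\qquad n\ge2, \tag{1.3}$$

for every poised set and every $x$. Throughout the paper, $C$ and $c$ denote positive absolute constants, whose values may change. Therefore $\min[B,P]$ is a bound that is never worse than Powell's, and that is nearly attained for every geometry. The proof applies to all admissible vectors on $N$ distinct points, with $\log N$ in place of $\log n$, so it also covers quadratic regression.

Both $P$ and $B$ have the form $\|\sum_j\mu_jW_j\|_*$, where $\|\cdot\|_*$ is the sum of the singular values and the matrices $W_j$ depend on the points. Section 4 shows that the order $(\log n)^{3/2}$ cannot be reduced by any bound of this form whose matrices are continuous functions of the points. Section 5 addresses the calculation of $B$ and the estimation of $M$.

Inequality (1.1) belongs to the theory of multipoint Taylor formulae, for which see Ciarlet and Raviart (1972) and Waldron (1998). Davydov and Schaback (2016) study similar bounds for numerical differentiation. For *linear* interpolation, Cao, Wen and Yuan (2022) optimize the centre of expansion, and they obtain sharp bounds under geometric conditions, one of them being a nuclear norm. The earlier two-sided estimates known to us for quadratics on arbitrary points come from Whitney's extension problem. The work of Fefferman and Klartag (2009) has constants that depend on $n$, and those of Carruth, Frei-Pearson and Israel (2021) are exponential in a power of $n$. Chang (2015) obtains constants that are polynomial in $n$, but his theorem requires derivatives at the points, so here one would have to optimize over them.

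Our methods have several precedents. The quantity (1.2) is Zolotarev's norm of order three. Its first order analogue, the transportation cost, is approximated by an explicit $\ell_1$ norm within a factor $O(\log N)$, by the results of Charikar (2002) and of Fakcharoenphol, Rao and Talwar (2004). Aimar, Nowak and Tomassi (2026) give explicit multiscale formulae for orders less than one. Blending Taylor polynomials by partitions of unity is Whitney's idea, and charging each scale to the local growth of the point set is familiar from Fakcharoenphol, Rao and Talwar and from Lee and Naor (2005). Section 4 adapts the use of codes by Khot and Naor (2006). It also employs the Mazur map argument of Matoušek (1997) and Ozawa (2004), which Gao, Junge, Xu and Zhang (2026) develop further for matrices.

## 2. A family of error bounds

In this section and the next, $x_0,\dots,x_m$ are any $N=m+1\ge4$ distinct points, and $\mu$ is admissible. Sums over $i$, $j$ and $l$ run from $0$ to $m$. We use the theorem of Banach (1938) that a symmetric multilinear form on a Euclidean space attains its norm on the diagonal. It implies that all mixed third derivatives of $F$ along unit vectors are bounded by $M$.

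Let $T_i$ be the quadratic Taylor polynomial of $F$ at $x_i$. Powell's argument passes from $F(x_j)=T_j(x_j)$ to $T_0(x_j)$ in one step. We insert $K$ intermediate steps. For $k=1,\dots,K$, let $\phi_i^k(x_j)$ be nonnegative weights with $\sum_i\phi_i^k(x_j)=1$. We put $\phi_i^0(x_j)=\delta_{ij}$, $\phi_i^{K+1}\equiv\delta_{i0}$ and

$$\omega_{il}(x_j)=\sum_{k=0}^K\phi_i^k(x_j)\,\phi_l^{k+1}(x_j). \tag{2.1}$$

Further, we let $r_{il}=\|x_i-x_l\|$, and we form the moments

$$\alpha_{il}=\sum_j\mu_j\omega_{il}(x_j),\qquad \beta_{il}=\sum_j\mu_j\omega_{il}(x_j)(x_j-x_i),$$

$$\Gamma_{il}=\sum_j\mu_j\omega_{il}(x_j)(x_j-x_i)(x_j-x_i)^T .$$

The new bound is the expression

$$B(\mu)=\sum_{i\ne l}\Big(\tfrac16r_{il}^3\,|\alpha_{il}|+\tfrac12r_{il}^2\,\|\beta_{il}\|+\tfrac12r_{il}\,\|\Gamma_{il}\|_*\Big). \tag{2.2}$$

When $K=0$, the only nonzero terms are $\frac16r_{i0}^3|\mu_i|$, so $B=P$.

**Theorem 1:** For every choice of the weights and every admissible $\mu$, we have $|\mu(F)|\le MB(\mu)$.

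**Proof:** Let $\mathcal P_{il}$ be the set of quadratics that satisfy

$$|p(x_i)|\le\tfrac16r_{il}^3,\qquad\|\nabla p(x_i)\|\le\tfrac12r_{il}^2,\qquad\|\nabla^2p\|\le r_{il}, \tag{2.3}$$

the matrix norm being spectral. In particular $\mathcal P_{ii}=\{0\}$. By expanding $p$ about $x_i$, and by the duality of the spectral and nuclear norms, we find

$$B(\mu)=\max\Big\{\sum_{i,l}\mu(\omega_{il}\,p_{il}) : p_{il}\in\mathcal P_{il}\Big\}. \tag{2.4}$$

We may assume $M\le1$. Then Taylor's theorem gives $T_i-T_l\in\mathcal P_{il}$. Because the weights of each level sum to one, we have

$$\sum_{i,l}\phi_i^k\phi_l^{k+1}(T_i-T_l)=\sum_i\phi_i^kT_i-\sum_l\phi_l^{k+1}T_l$$

at every point $x_j$. Summing over $k$ shows that $\sum_{i,l}\omega_{il}(T_i-T_l)=F-T_0$ at these points. Since $\mu(T_0)=0$, equation (2.4) yields $\mu(F)\le B(\mu)$. The same holds for $-F$. □

We now choose the weights. Let $\delta$ and $D$ be the least and greatest distances between the points. We pick scales

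$$h_k=2^{k-1}h_1,\qquad 0<h_1\le\delta,\qquad h_K\ge D, \tag{2.5}$$

so $K=1+\lceil\log_2(D/\delta)\rceil$ is sufficient. For $k\ge1$ we define

$$\pi_i^k(y)=\frac{\exp(-\|y-x_i\|^2/4h_k^2)}{\sum_l\exp(-\|y-x_l\|^2/4h_k^2)},\qquad\sigma_i^k(z)=\mathbb E\,\pi_i^k(z+h_k\xi), \tag{2.6}$$

where $\xi$ is a standard Gaussian vector in $\mathbb R^n$. The bound of inequality (1.3) is (2.2) with $\phi_i^k=\sigma_i^k$, $k=1,\dots,K$.

## 3. The accuracy of the new bound

We are going to construct a function $G$ with small third derivatives such that $\mu(G)=B(\mu)$. The main difficulty is that $K$ can be arbitrarily large, so the contributions of the levels have to be summable.

Let $L=\log N>1$. For a given $z\in\mathbb R^n$, we write

$$\rho_i^k=\|z-x_i\|/h_k,\qquad\rho_*^k=\min_i\rho_i^k .$$

We call the level $k\ge1$ *active* at $z$ if $\rho_*^k\le8\sqrt L$. If $k$ is active then so is $k+1$, and all levels are active at the points $x_j$. We consider random vectors $\eta$ with the properties

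$$\mathbb E\,\eta=0,\qquad\mathbb E\exp(\tfrac12u^T\eta)\le\exp(\tfrac5{32}\|u\|^2),\quad u\in\mathbb R^n. \tag{3.1}$$

Three examples are $\eta=0$, $\eta=\xi$ and $\eta=\xi\pm\frac12v$, where $v$ is a unit vector and the sign is an independent fair coin. In the last case the expectation is $\exp(\|u\|^2/8)\cosh(u^Tv/4)$, and we use $\cosh t\le e^{t^2/2}$.

**Lemma 1:** Let $\eta$ satisfy (3.1), and put $a_i^k=\mathbb E\,\pi_i^k(z+h_k\eta)$.

(a) If $z$ is one of the points $x_j$, then $\sum_ia_i^k(\rho_i^k)^2\le32L$ for every $k$.

(b) If $k$ is active and $\rho_i^k\ge22\sqrt L$, then $a_i^k\le N^{-1}\exp(-(\rho_i^k)^2/64)$.

(c) The sum $\sum_{k\ \mathrm{active}}\sum_ia_i^k(\rho_i^k)^q$ is at most $CL$ for $q=1$. For $q\ge2$ it is at most $C_qL^{q/2}$, where $C_q$ depends only on $q$.

**Proof:** We omit the superscript when $k$ is fixed. With $u_i=(x_i-z)/h_k$, we have

$$\pi_i(z+h_k\eta)=\frac{w_i}{\sum_lw_l},\qquad w_i=\exp(\tfrac12u_i^T\eta-\tfrac14\rho_i^2).$$

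Condition (3.1) provides

$$\mathbb E\,w_i\le\exp(-\tfrac3{32}\rho_i^2),\qquad\mathbb E\,w_i^{-1}\le\exp(\tfrac{13}{32}\rho_i^2). \tag{3.2}$$

Let $Z_k=\sum_i\exp(-\frac14(\rho_i^k)^2)$, so that $Z_{k+1}=\sum_i\exp(-\frac1{16}(\rho_i^k)^2)\le N$. For any fixed numbers $b_i\in[0,1]$, the concavity of the logarithm gives

$$\sum_i\pi_i\big[\tfrac1{32}\rho_i^2+\log(1+b_i)\big]\le\log\sum_iw_ie^{\rho_i^2/32}(1+b_i)-\log\sum_iw_i .$$

By concavity again and (3.2), the first logarithm on the right has expectation at most $\log(Z_{k+1}+\sum_ib_i)$. The second is a convex function of $\eta$, so its expectation is at least $\log Z_k$. Using $\log(1+b_i)\ge\frac12b_i$, we obtain

$$\sum_ia_i\big[\tfrac1{32}\rho_i^2+\tfrac12b_i\big]\le\log\frac{Z_{k+1}}{Z_k}+\frac{\sum_ib_i}{Z_{k+1}} . \tag{3.3}$$

Part (a) is the case $b_i=0$, because then $Z_k\ge1$.

Let the subscript $*$ refer to a point that is nearest to $z$. We have $\pi_i\le\min[1,w_i/w_*]\le(w_i/w_*)^{1/2}$. Hence the Cauchy–Schwarz inequality and (3.2) imply

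$$a_i\le\exp(-\tfrac3{64}\rho_i^2+\tfrac{13}{64}\rho_*^2).$$

Under the hypotheses of (b), $\frac{13}{64}\rho_*^2\le13L$ and $\frac2{64}\rho_i^2\ge14L$, which proves (b).

For (c), we let $b_i^k=\rho_i^k$ if $\rho_i^k\le1$, and $b_i^k=0$ otherwise, and we sum (3.3) over the active levels. The logarithms telescope. Since $Z_k\ge e^{-16L}$ at the first active level, their sum is at most $17L$.

To treat the other terms, we rank the points by their distances from $z$. If $x_i$ has rank $t$ and $b_i^k>0$, then $Z_{k+1}\ge te^{-1/16}$. Moreover $\sum_kb_i^k\le2$, because $\rho_i^k$ is halved at each level. Therefore

$$\sum_k\sum_i\frac{b_i^k}{Z_{k+1}}\le2e^{1/16}\sum_{t=1}^N\frac1t\le CL .$$

As $\rho_i\le b_i+\rho_i^2$, the cases $q=1$ and $q=2$ follow.

For $q>2$, the terms with $\rho_i^k<22\sqrt L$ contribute at most $(22\sqrt L)^{q-2}CL$. By (b), the remaining terms contribute at most $C_q$, since the sum of $\rho^qe^{-\rho^2/64}$ over any geometric sequence of ratio two is bounded. □

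The Gaussian average in (2.6) gives good control of derivatives. For a unit vector $v$, differentiation of the Gaussian density shows that

$$\partial_v^s\sigma_i^k(z)=h_k^{-s}\,\mathbb E\big[\mathrm{He}_s(v^T\xi)\,\pi_i^k(z+h_k\xi)\big],$$

where $\mathrm{He}_s$ is the Hermite polynomial of degree $s$. We have $|\mathrm{He}_s(t)|\le C\cosh(t/2)$ for $s\le3$. Further, the density of $\xi\pm\frac12v$ relative to that of $\xi$ is $e^{-1/8}\cosh(\frac12v^T\xi)$. Hence, for every $z$,

$$|\partial_v^s\sigma_i^k(z)|\le Ch_k^{-s}a_i^k,\qquad s=0,1,2,3, \tag{3.4}$$

where $a_i^k$ is taken from Lemma 1 with $\eta=\xi\pm\frac12v$.

The next lemma allows general weights, because it is needed again in Section 5. We write $\psi(t)=t+t^3$.

**Lemma 2:** Let (2.5) hold and let $\gamma\ge1$. For $k=1,\dots,K$, let $\phi_i^k$ be smooth nonnegative functions on $\mathbb R^n$ with $\sum_i\phi_i^k\equiv1$. Suppose that, for every $z$ and every unit vector $v$, there are numbers $A_i^k$, defined for the active levels $k\le K$, such that

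$$|\partial_v^s\phi_i^k(z)|\le(\gamma/h_k)^sA_i^k,\qquad s=0,1,2,3, \tag{3.5}$$

$$\sum_iA_i^k\le C,\qquad\sum_{k\le K,\ \mathrm{active}}\ \sum_iA_i^k\,\psi(\rho_i^k)\le CL^{3/2}. \tag{3.6}$$

Then $B(\mu)\le C\gamma^3L^{3/2}\zeta(\mu)$ for every admissible $\mu$.

**Proof:** We begin with functions that switch off the inactive levels. Let

$$g_k(z)=\sum_i\sigma_i^k(z)\exp\big(-(\rho_i^k)^2/32L\big).$$

Lemma 1(a) with $\eta=\xi$, and Jensen's inequality, give $g_k(x_j)\ge e^{-1}$. If $k$ is inactive at $z$, then $g_k(z)<e^{-2}$. Inequality (3.4) and $\sum_ia_i^k=1$ imply $|\partial_v^sg_k|\le Ch_k^{-s}$ for $s\le3$.

We put $\chi_k=\chi\circ g_k$, where $\chi$ is a fixed smooth function that is zero below $e^{-2}$ and one above $e^{-1}$. Then $\chi_k(x_j)=1$ for all $j$, the function $\chi_k$ vanishes near every point at which $k$ is inactive, and

$$|\partial_v^s\chi_k|\le Ch_k^{-s},\qquad s=0,1,2,3. \tag{3.7}$$

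Let the quadratics $p_{il}$ attain the maximum (2.4). We define

$$H_k=\sum_{i,l}\phi_i^k\phi_l^{k+1}p_{il},\quad k=1,\dots,K,\qquad d_j=\sum_l\phi_l^1(x_j)\,p_{jl}(x_j),$$

$$G(z)=\sum_jd_j\,\theta\Big(\frac{2(z-x_j)}{h_1}\Big)+\sum_{k=1}^K\chi_k(z)H_k(z), \tag{3.8}$$

where $\theta(y)=\max[0,1-\|y\|^2]^4$, which is a $C^3$ function. Because $h_1\le\delta$, the supports of the terms of the first sum have disjoint interiors. It follows from (2.1) that $G(x_j)=\sum_{i,l}\omega_{il}(x_j)p_{il}(x_j)$, so $\mu(G)=B(\mu)$. It remains to prove $|\partial_v^3G|\le C\gamma^3L^{3/2}$.

Conditions (2.3), (3.5) and (3.6) at $z=x_j$ give

$$|d_j|\le\tfrac16h_1^3\sum_l\phi_l^1(x_j)(\rho_l^1)^3\le Ch_1^3L^{3/2}.$$

Hence the third derivatives of the first sum in (3.8) are at most $CL^{3/2}$.

For the second sum we fix $z$ and $v$, and we need consider only active levels. Condition (2.3) implies

$$|\partial_v^sp_{il}(z)|\le(r_{il}+\|z-x_i\|)^{3-s},\qquad s=0,1,2,$$

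and the third derivatives of $p_{il}$ are zero. Since $r_{il}\le\|z-x_i\|+\|z-x_l\|$, we deduce

$$|\partial_v^sp_{il}(z)|\le Ch_k^{3-s}\big[\psi(\rho_i^k)+\psi(\rho_l^{k+1})\big],\qquad s=0,1,2,3. \tag{3.9}$$

We set $A_i^{K+1}=\delta_{i0}$, which satisfies (3.5), and we let $\Psi_k=\sum_iA_i^k\psi(\rho_i^k)$. If $K$ is active, then $\rho_0^{K+1}\le\rho_*^K+D/h_K\le8\sqrt L+1$, so $\Psi_{K+1}\le CL^{3/2}$. Leibniz's rule, with (3.5), (3.9) and the first part of (3.6), gives

$$|\partial_v^sH_k(z)|\le C\gamma^sh_k^{3-s}(\Psi_k+\Psi_{k+1}),\qquad s=0,1,2,3 .$$

Thus (3.7) implies $|\partial_v^3(\chi_kH_k)(z)|\le C\gamma^3(\Psi_k+\Psi_{k+1})$. Summation over the active levels, using the second part of (3.6), completes the proof. □

**Theorem 2:** Let $B$ be given by (2.2), (2.5) and (2.6) with $\phi_i^k=\sigma_i^k$. For any $N\ge4$ distinct points of $\mathbb R^n$ and every admissible $\mu$,

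$$\zeta(\mu)\le B(\mu)\le C(\log N)^{3/2}\,\zeta(\mu). \tag{3.10}$$

In particular, inequality (1.3) holds for quadratic interpolation on every poised set, at every point $x$ outside that set.

**Proof:** The first inequality is Theorem 1. By (3.4) and Lemma 1(c), the hypotheses of Lemma 2 hold with $\gamma=1$ and $A_i^k=Ca_i^k$, which gives the second. For interpolation we have $N=\frac12(n+1)(n+2)+1$, so $\log N\le C\log n$ when $n\ge2$. □

## 4. The optimality of the factor

We return to interpolation. We write $X=(x_0,\dots,x_m)$, and we call $X$ poised if $x_1,\dots,x_m$ are poised. Then $\mu$ is the vector of Section 1. We consider bounds of the form

$$M\,\Big\|\sum_{j=1}^m\ell_j(x)\,W_j(X)-W_0(X)\Big\|_*=M\,\Big\|\sum_{j=0}^m\mu_jW_j(X)\Big\|_* , \tag{4.1}$$

where the $W_j(X)$ are real matrices of any fixed size. By using block diagonal matrices, one sees that this form includes every finite sum of moduli, Euclidean norms and nuclear norms of linear functions of $\mu$. Thus it includes (1.1) and (2.2).

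Some restriction on the matrices is necessary, since otherwise $W_0$ could be the unknown number $\zeta$ itself. We ask for continuity at one list of distinct points. Powell's matrices are continuous. So are ours, because $h_1$ and $K$ can be held fixed near any such list.

**Theorem 3:** For every $n\ge2$, there is a list $X^*$ of $m+1$ distinct points of $\mathbb R^n$ with the following property. Let the matrices $W_j(X)$ be defined near $X^*$ and be continuous at $X^*$. If

$$\zeta(\mu)\le\Big\|\sum_j\mu_jW_j(X)\Big\|_*\le\kappa\,\zeta(\mu) \tag{4.2}$$

for all poised $X$ near $X^*$, then $\kappa\ge c(\log n)^{3/2}$.

**Proof:** If $n<2^{40}$, we let $X^*$ be poised and we use $\kappa\ge1$. Otherwise, let $d\ge40$ be the greatest even integer with $2^d\le n$. We may assume that the matrices are symmetric, by replacing $W_j$ by $\frac12\begin{pmatrix}0&W_j\\W_j^T&0\end{pmatrix}$.

*Step 1: the list $X^*$.* Let $\mathcal V$ be the cube $\{0,1\}^d$ in the first $d$ coordinates. As functionals on quadratics, the evaluations at its vertices have rank $r=1+d+\frac12d(d-1)$. We put $q=2^d-r-1$, so $d+q\le n$. We call the next $q$ coordinates $y_1,\dots,y_q$, and we let $\lambda$ be one plus the first coordinate. Thus $\lambda$ does not vanish on $\mathcal V$.

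Let $\mathcal Z$ be the union of the subspace $\{y_1=\dots=y_q=0\}$ and the hyperplane $\{\lambda=0\}$. A quadratic that vanishes on the hyperplane is $\lambda$ times an affine function. Therefore the quadratics that vanish on $\mathcal Z$ are the linear combinations of $\lambda y_1,\dots,\lambda y_q$, and the evaluations at points of $\mathcal Z$ have rank $m-q$.

We add to $\mathcal V$ exactly $m-q-r$ points of $\mathcal Z$ that raise the rank from $r$ to $m-q$. The resulting $m+1$ points form $X^*$, with $x_0=0$. The admissible vectors of $X^*$ are supported on $\mathcal V$, and they form a space $\mathcal K$ of dimension $q+1$.

*Step 2: inequality (4.2) holds at $X^*$ for every $\mu\in\mathcal K$.* Suppose first that $\mu_0=-1$. We choose vectors $c_1,\dots,c_q$, supported on $\mathcal V$, such that the elements of $\mathcal K$ orthogonal to all of them are the multiples of $\mu$. We move each vertex $x_j\in\mathcal V$ by giving it the coordinates $y_k=\varepsilon c_{kj}/\lambda(x_j)$, and we leave the other points alone.

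As a basis of the quadratics we take $\lambda y_k/\varepsilon$, $k=1,\dots,q$, and $m-q$ fixed polynomials. Consider the $m\times(m+1)$ matrix of their values at the points. Its first $q$ rows are $c_1,\dots,c_q$. As $\varepsilon\to0$, the other rows converge to a matrix with null space $\mathcal K$. Hence the null space of the whole limit is spanned by $\mu$. Since $\mu_0\ne0$, the last $m$ columns of the limit are independent. It follows that the perturbed list is poised for small $\varepsilon\neq0$, and that its Lagrange values converge to $\mu_1,\dots,\mu_m$.

Now $\zeta$ is jointly continuous in the points and the admissible vector. Indeed, in (1.2) we may subtract from $F$ its quadratic Taylor polynomial at the origin, and the resulting functions are uniformly bounded and uniformly Lipschitz on bounded sets. Thus (4.2) passes to the limit. It extends to all of $\mathcal K$ by homogeneity and continuity, because a third difference at the origin shows that $\mu_0$ is not identically zero on $\mathcal K$.

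*Step 3: vectors with a large value of $\zeta$.* We identify $\mathcal V$ with $\mathbb F_2^d$, writing $\oplus$ for its addition. At most $2^{0.47d}$ words have weight at most $d/10$, by the entropy bound for binomial sums. A given nonzero word lies in a random subspace of dimension $d/2$ with probability at most $2^{-d/2}$. Since $2\cdot2^{-0.03d}<1$, there is a subspace $\mathcal C$ of dimension $d/2$ such that all nonzero words of $\mathcal C$ and of $\mathcal C^\perp$ have weight greater than $d/10$.

For $a\in\mathcal V$, let $\nu_a$ be the uniform distribution on $a\oplus\mathcal C$ minus the uniform distribution on $\mathcal V$. On the cube, a quadratic is a combination of characters of weight at most two. The nonconstant ones are not in $\mathcal C^\perp$, so they have mean zero on $a\oplus\mathcal C$. Hence $\nu_a\in\mathcal K$.

Let $R=\sqrt{d/40}$, and consider the function $\sum_{b\in a\oplus\mathcal C}\theta((z-b)/R)$. Its terms have disjoint supports, so its third derivatives are at most $CR^{-3}$. It takes values in $[0,1]$, and it equals one on $a\oplus\mathcal C$. It is nonzero on a fraction at most $2^{-0.03d}<\frac12$ of the cube. Therefore

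$$\zeta(\nu_a)\ge c\,d^{3/2}. \tag{4.3}$$

For any function $f$ on the cube, we write $\Delta_if(a)=f(a\oplus e_i)-f(a)$. If $i$, $j$ and $k$ are distinct, then $\Delta_i\Delta_j\Delta_k\nu_a$ is an average of signed mixed third differences with unit steps. Thus

$$\zeta(\Delta_i\Delta_j\Delta_k\nu_a)\le1. \tag{4.4}$$

*Step 4: a Poincaré inequality.* Expectations now refer to a uniform choice of $a\in\mathcal V$. Let $f$ be a function from $\mathcal V$ to the symmetric matrices that is constant on the cosets of $\mathcal C$ and has mean zero. Let $J$ be a set of at most two indices. We claim that there is an index $i\notin J$ with

$$\mathbb E\|f\|_*\le C\,\mathbb E\|\Delta_if\|_* . \tag{4.5}$$

Let $\Theta(U)=\operatorname{sign}(U)|U|^{1/2}$. The theorem of Ricard (2014) states that this map is Hölder continuous with exponent $\frac12$ from the unit ball of the trace class to the Hilbert–Schmidt class. By homogeneity, it gives

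$$\|\Theta(U)-\Theta(V)\|_F^2\le C\|U-V\|_* \tag{4.6}$$

for symmetric matrices of every size, where $\|\cdot\|_F$ is the Frobenius norm.

Let the symmetric matrix $Y$ minimize the differentiable and coercive function $\mathbb E\operatorname{tr}|f-Y|^{3/2}$. Its gradient vanishes, so $g=\Theta(f-Y)$ has mean zero. Hence the Fourier coefficients of $g$ are supported on the nonzero words of $\mathcal C^\perp$. Each of these words has at least $d/10-2\ge d/20$ ones outside $J$. Parseval's identity therefore gives

$$\sum_{i\notin J}\mathbb E\|\Delta_ig\|_F^2\ge\tfrac15d\;\mathbb E\|g\|_F^2 .$$

It follows from (4.6) that, for some $i\notin J$,

$$\mathbb E\|f-Y\|_*=\mathbb E\|g\|_F^2\le5\,\mathbb E\|\Delta_ig\|_F^2\le C\,\mathbb E\|\Delta_if\|_* .$$

Since $\|Y\|_*=\|\mathbb E(f-Y)\|_*\le\mathbb E\|f-Y\|_*$, the claim is true.

*Step 5: conclusion.* The function $f(a)=\sum_j(\nu_a)_jW_j(X^*)$ satisfies the conditions of Step 4, and so do its differences. Three applications of (4.5) provide distinct indices $i$, $j$ and $k$ for which, by Step 2, (4.3) and (4.4),

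$$c\,d^{3/2}\le\mathbb E\|f\|_*\le C\,\mathbb E\|\Delta_i\Delta_j\Delta_kf\|_*\le C\kappa .$$

The theorem follows from $d\ge\log_2n-2$. □

Theorem 3 concerns only the form (4.1). It does not apply, for example, to bounds that are obtained by solving an optimization problem for each $\mu$.

## 5. Calculation of the bound and estimation of M

The Gaussian averages (2.6) do not have to be calculated accurately, because Theorem 1 is valid for all weights. We consider two alternatives. One is to take $\phi_i^k=\pi_i^k$. The other is

$$\phi_i^k(z)=\frac1S\sum_{t=1}^S\pi_i^k(z+h_k\xi_{kt}),\qquad S=N^3, \tag{5.1}$$

where the $\xi_{kt}$ are independent standard Gaussian vectors. We call the resulting bounds $B_0$ and $B_S$.

In the case of interpolation, the numbers (2.1) require $O(Km^3)$ operations. Expression (2.2) requires another $O(m^4)$, if each $n\times n$ eigenvalue problem is counted as $O(n^3)$. The sampling (5.1) adds $O(Km^5)$.

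**Theorem 4:** Let (2.5) hold, and let $\mu$ be admissible on $N\ge4$ distinct points. Then

$$\zeta(\mu)\le B_0(\mu)\le C(\log N)^3\,\zeta(\mu).$$

Further, $\zeta(\mu)\le B_S(\mu)$ for every outcome of the sampling, and

$$\mathbb E\,B_S(\mu)\le C(\log N)^{3/2}\,\zeta(\mu).$$

**Proof:** The lower bounds are cases of Theorem 1. For the upper bounds we fix $z$, $v$ and an active level $k$, and we omit the superscript. Let $\tau_i=v^T(x_i-z)/2h_k$, so $|\tau_i|\le\frac12\rho_i$. For every $y$,

$$\pi_i(y+th_kv)=\frac{\pi_i(y)e^{t\tau_i}}{\sum_l\pi_l(y)e^{t\tau_l}} .$$

Differentiation at $t=0$ and Hölder's inequality give

$$h_k^s\,|\partial_v^s\pi_i(y)|\le C\pi_i(y)\Big(\rho_i^s+\sum_l\pi_l(y)\rho_l^s\Big),\qquad s=1,2,3. \tag{5.2}$$

For $B_0$ we take $y=z$, and we apply Lemma 1 with $\eta=0$, so $a_i=\pi_i(z)$. Part (c), with the Cauchy–Schwarz inequality when $s=1$, gives $\sum_la_l\rho_l^s\le CL^{s/2}$. Thus (3.5) holds with

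$$\gamma=\sqrt L,\qquad A_i^k=Ca_i^k\big(1+L^{-3/2}(\rho_i^k)^3\big).$$

The cases $q=1,3,4,6$ of part (c) imply (3.6). Lemma 2 now provides the factor $CL^3$.

For $B_S$, we choose the maximizers in (2.4) as measurable functions of the samples, using the signs of $\alpha_{il}$ and $\Gamma_{il}$ and the direction of $\beta_{il}$. We construct $G$ by (3.8). Then $\mathbb E\,B_S(\mu)=\mu(\mathbb E\,G)$. All derivatives of $\pi_i^k$ are bounded, so we may differentiate under the expectation. Inequality (3.9) holds for every outcome, and the weights of different levels are independent. Therefore the proof of Lemma 2 applies to $\mathbb E\,G$, provided that (3.5) holds with its left hand side replaced by its expectation.

The mean of $\partial_v^s\phi_i^k(z)$ is $\partial_v^s\sigma_i^k(z)$. Its standard deviation is at most $S^{-1/2}$ times the root mean square of $\partial_v^s\pi_i^k(z+h_k\xi)$. Evaluating $\pi_l$ at $z+h_k\xi$, we have

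$$\mathbb E\,\pi_i^4\le\sigma_i,\qquad\mathbb E\Big(\sum_l\pi_l\rho_l^3\Big)^4\le\sum_l\sigma_l\rho_l^{12}\le CL^6,$$

by Lemma 1(c) with $\eta=\xi$. It follows from (5.2), the Cauchy–Schwarz inequality and (3.4) that

$$\mathbb E\,|\partial_v^s\phi_i^k(z)|\le Ch_k^{-s}(a_i^k+\epsilon_i^k),\qquad\epsilon_i^k=S^{-1/2}(\sigma_i^k)^{1/4}\big(L^{3/2}+(\rho_i^k)^3\big),$$

for $s=0,1,2,3$, where $a_i^k$ is as in (3.4).

If $\rho_i^k<22\sqrt L$, then $\epsilon_i^k\le CS^{-1/2}L^{3/2}$, and for each $i$ the sum of $\psi(\rho_i^k)$ over these levels is at most $CL^{3/2}$. Otherwise Lemma 1(b) gives

$$\epsilon_i^k\le CS^{-1/2}(\rho_i^k)^3\exp(-(\rho_i^k)^2/256).$$

Hence

$$\sum_i\epsilon_i^k\le CNS^{-1/2}L^{3/2},\qquad\sum_{k\ \mathrm{active}}\sum_i\epsilon_i^k\psi(\rho_i^k)\le CNS^{-1/2}L^3 .$$

Because $NS^{-1/2}L^{3/2}=N^{-1/2}L^{3/2}\le C$, the numbers $A_i^k=C(a_i^k+\epsilon_i^k)$ satisfy (3.6). We may take $\gamma=1$, which completes the proof. □

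Finally, we consider the estimation of $M$. When $F(x)$ has been calculated, Powell takes $|Q(x)-F(x)|/P$ as a lower bound on $M$. The best lower bound that can be deduced from the $m+1$ values $F(x_0),\dots,F(x_m)$ is $|Q(x)-F(x)|/\zeta$. Indeed, a function that nearly attains the supremum (1.2) can be scaled to have the observed error. A quadratic can then be added so that the sum takes the observed values at $x_1,\dots,x_m$, and hence also at $x$. The example of Section 1 shows that Powell's estimate can fall short of the best one by an arbitrary factor. By Theorem 2, the estimate $|Q(x)-F(x)|/\min[B,P]$ falls short by a factor of at most $C(\log n)^{3/2}$.

The gain is important only when the distances between the points are of different magnitudes. Placing a multiple of $\theta(2(z-x_j)/\delta)$ at each point shows that $\zeta\ge c\,\delta^3\sum_j|\mu_j|$, so $P\le C(D/\delta)^3\zeta$. We have not tried to make the constants small, and we make no claim about the performance of the new bound within an optimization algorithm.
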